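# Sparsity Is Not Enough: Feature Influence Limits Superposition in Low-Depth Networks of Bounded Range

Claude

*Autonomous unpublished manuscript*

## Abstract

A network computes in superposition when it computes more features than it has neurons. Adler and Shavit showed that $m'$ ANDs take about $\sqrt{m'}$ neurons when a constant number of features is active. We show that, for low-depth networks of bounded range, sparsity alone permits almost no superposition. For every $\epsilon>0$ and every fixed depth, some layer of $m'$ ANDs with only $v=\mathrm{polylog}(m')$ active inputs and outputs requires $m'^{\,1-\epsilon}$ neurons. For $v=m'^{\,\epsilon}$, constant fan-in suffices.

The network may choose its own input dictionary and linear readouts. We assume that, outside a quasipolynomially small fraction of inputs, it is correct and its preactivations are bounded by a small power of $v$. We also assume either integer preactivations, with arbitrary weights and activation functions, or smooth activation functions with polynomially bounded weights.

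The obstruction is feature influence. If each input affects at most $t$ outputs and the fan-in is polylogarithmic, a constant-depth ReLU network of polylogarithmic range needs only $\tilde O(vt)$ neurons, or $\tilde O(\sqrt{m'v}+vt)$ with a dictionary chosen in advance. For constant depth, integer preactivations of polylogarithmic size, and $t$ polynomial in $v$, the bound $vt$ is optimal up to polylogarithmic factors.

## 1 Introduction

The superposition hypothesis holds that a neural network behaves like a much wider network whose features are rarely active [5]. Sparsity certainly suffices for *storing* features. If at most $v$ of $m'$ features are active, then $O(v^2\log m')$ dimensions allow each of them to be read linearly [8].

Adler and Shavit [1] asked what it costs to *compute* features. For pairwise ANDs and constant sparsity they found the answer to be about $\sqrt{m'}$ neurons, so that a network has roughly one parameter per feature. They extended their construction to $k$-way ANDs and $v$ active inputs at a cost exponential in $v$. They also introduced *feature influence*, the number of outputs that an input affects, and suggested that it can decide whether superposition is possible at all.

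Their lower bound counts parameter bits, so it cannot go much beyond $\sqrt{m'}$ neurons. This leaves open the question on which the hypothesis rests: can every wide, sparsely active layer be replaced by a much narrower network? We show that the answer is no for low-depth networks whose preactivations are typically bounded. An input with $v$ active features can *touch* $vt$ outputs, where $t$ is the maximum influence, while activating very few of them. In the worst case such a network pays for the outputs that are touched.

**Problem Formulation:** An instance $F$ is a list of $m'$ subsets $e\subseteq[m]$, each of size $k$, the *fan-in*. On input $y\in\{0,1\}^m$ its outputs are $f_e(y)=\bigwedge_{i\in e}y_i$. The influence of an input is the number of sets containing it, and $t$ is the maximum influence. The instance is *$v$-sparse* if every input with at most $v$ ones activates at most $v$ outputs. We write $n$ for the total number of neurons and $d$ for the depth. One neuron per output always suffices. Logarithms are to base 2.

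**Our Results.** We prove unconditional lower bounds in two models of bounded range, defined in Section 2, and give constructions in the same models.

**Lower Bounds:** In a *quantized* network the preactivations are integers in $[-\alpha,\alpha]$, and the weights and activation functions are arbitrary. In a *smooth* network they are real numbers in $[-\alpha,\alpha]$, and the activation functions are smooth, as GELU and tanh are. Boundedness and correctness may both fail on a fraction $2^{-O(\log^2m')}$ of the inputs, drawn from a distribution of independent features.

For every $v$ between a sufficiently large power of $\log m'$ and $m'$, we give $v$-sparse instances with the following properties.

- Quantized networks require
$$n\ \ge\ m'^{\,1-O(d\log(\alpha\log m')/\log v)}.$$
For $v=m'^{\,\Omega(1)}$ and polylogarithmic $\alpha$, this is $m'/\mathrm{polylog}(m')$ at constant depth. It remains $m'^{\,1-o(1)}$ at depth $o(\log m'/\log\log m')$.
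- Smooth networks of fixed depth with polynomially bounded weights require $n\ge m'^{\,1-\epsilon}$, provided that $\alpha$ is at most a small power of $v$. For $v=m'^{\,\Omega(1)}$, constant fan-in and a polynomially small failure probability suffice.

The input dictionary and the readouts are free and may depend on the instance. Parameter counting says nothing useful in that setting, because the readouts alone can describe the instance.

The hard instances have descriptions of $m'\,\mathrm{polylog}(m')$ bits. Yet a constant-depth, fixed-width perceptron in either model needs nearly $m'^{\,2}$ matrix entries to compute them. So for these networks the size of the weight matrices can overstate the number of features almost quadratically. In these models, the exponential dependence on $v$ in the bound of [1] for $k$-way ANDs also cannot be replaced by a polynomial.

**Upper Bounds:** For polylogarithmic fan-in, we construct constant-depth ReLU networks with integer preactivations of polylogarithmic size and quasipolynomially small failure probability. They use $\tilde O(vt)$ neurons if the input dictionary may depend on the instance. This matches the quantized lower bound when $t$ is polynomial in $v$.

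With dictionaries chosen in advance, as in [1], they use $\tilde O(\sqrt{m'v}+vt)$ neurons. Influence up to $\sqrt{m'/v}$ therefore adds nothing to this bound, while influence near $m'/v$ can rule out superposition almost entirely.

### 1.1 Related Work

The closest work is that of Adler and Shavit [1] and of Hänni, Mendel, Vaintrob and Chan [10]. The latter show that with free readouts and constant sparsity, polylogarithmically many neurons can represent all ANDs of a given fan-in. They also emulate circuits of fan-in two, assuming that every intermediate layer is sparse. In our instances the inputs and outputs are sparse, but the partial conjunctions are not.

Garg, Kleinberg and Peng [8] determine the dimension needed for linear access to stored features. Li et al. [14] find sharp dimension thresholds for a single threshold layer that has one unit per gate. See [19] for a survey. We know of no earlier unconditional lower bound substantially above $\sqrt{m'}$ for networks of arbitrary constant depth with signed weights when $v=m'^{\,o(1)}$.

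Adler and Shavit record an observation of Williams, building on [21], that links superposition without sparsity to the Orthogonal Vectors Conjecture. Finding the active ANDs is a form of online Orthogonal Vectors, for which conditional lower bounds appear in [7]. Unconditional bounds for Orthogonal Vectors are known for constant-depth Boolean circuits [3, 4].

Our overall strategy comes from the clique lower bounds of Rossman [18] and Amano [2]. They show that each gate is sensitive to few small patterns, and that detecting a large pattern requires a gate sensitive to a piece of it. We also use random restrictions in the manner of Håstad [11]. Those arguments concern AND and OR gates. A neuron can add polynomially many signed terms that cancel, and a smooth neuron can depend weakly on every input, with the dependence amplified later. The new work lies in handling these two effects. Our use of Markov's inequality for bounded polynomials follows [16, 6].

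The constructions combine the output channels of [1] with Kautz–Singleton codes [13], the pure-cell test of invertible Bloom tables [9], and the two-level table lookup of classical circuit synthesis [15].

## 2 Modeling Neural Computation

### 2.1 Lower bound: networks of bounded range

A network has $n\ge1$ neurons in $d$ layers. Neuron $u$ has a preactivation $z_u$, which is any affine function of the input bits and of the outputs of all earlier layers. Its output is $h_u=\sigma_u(z_u)$, where $\sigma_u:\mathbb R\to\mathbb R$. This includes every linear input encoding $x=Cy$ and all skip connections. A *readout* is an affine function of the input bits and the neuron outputs. Readouts are not counted as neurons.

Let $\mu_p$ be the distribution in which each input is active independently with probability $p\le1/2$. The network *$\delta$-computes* a feature if some readout is within $1/3$ of it with probability at least $1-\delta$ under $\mu_p$. Let $\alpha\ge1$.

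- The network is **$(\alpha,\delta)$-quantized** if, with probability at least $1-\delta$, all its preactivations are integers in $[-\alpha,\alpha]$.
- The network is **$(\alpha,\delta)$-smooth** if, with probability at least $1-\delta$, all its preactivations lie in $[-\alpha,\alpha]$, and each $\sigma_u$ is infinitely differentiable on that interval, with $|\sigma_u^{(r)}|\le\alpha^{r+1}(r!)^2$ for all $r\ge0$.

An input is *regular* if its preactivations satisfy the stated condition. Only the final value of each weighted sum is constrained, and fan-in is unlimited.

The first model covers fixed-point networks. Suppose that a constant-depth ReLU network has integer inputs, and weights and biases on a grid of spacing $1/\mathrm{polylog}(m')$, as in [1, App. C.1]. Rescaling by a polylogarithmic factor makes its preactivations integers, so the only remaining assumption concerns their size.

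The second model covers GELU, SiLU, tanh and the sigmoid once $\alpha$ exceeds an absolute constant. Appendix C shows that it also covers ReLU networks that tolerate rounding errors.

### 2.2 Upper bound: multi-layer perceptrons

Our constructions are ReLU perceptrons of constant depth with integer weights. They receive $Cy$ and return $C'F(y)$, where $C$ and $C'$ are the input and output dictionaries. For upper bounds we count the input and output coordinates as neurons. Nonnegative values pass unchanged through a ReLU, so skip connections are not needed.

## 3 Upper Bounds

Let $M=\max\{m,m',2\}$, $1\le v\le M$ and $0<\delta<1/2$. Here $\tilde O$ hides a fixed polynomial in $k$ and $\log(M/\delta)$. An input is *admissible* if it has at most $v$ ones and activates at most $v$ outputs.

**Theorem 3.1.** *For every instance $F$ there are a random ReLU network of absolute constant depth and random dictionaries $C,C'$ such that, for each admissible $y$, the following hold with probability at least $1-\delta$. The network maps $Cy$ to $C'F(y)$, all preactivations are integers of size $\tilde O(1)$, and linear readouts of $C'F(y)$ give every output to within $1/3$. The number of neurons is*

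*(a) $\tilde O(vt)$ if $C$ may depend on $F$;*

*(b) $\tilde O(\sqrt{m'v}+vt)$ with $C$ and $C'$ independent of $F$ and of the same form, so that layers can be chained.*

By averaging, for any distribution on admissible inputs, one fixed network fails with probability at most $\delta$.

### 3.1 Encoding features in buckets

Identify the inputs, and separately the outputs, with keys of $\nu=\lceil\log M\rceil$ bits. Let $\beta(a)\in\{0,1\}^{2\nu}$ list the bits of key $a$ and their complements.

Put $L=\lceil\log(3M^2/\delta)\rceil$, and choose a prime $q\in[3L\nu,6L\nu]$. View the bits of $a$ as the coefficients of a polynomial over $\mathbb F_q$, and let $\kappa(a)\in\{0,1\}^{q^2}$ indicate its graph. We call the $q^2$ positions *cells*. Each key occupies $q$ cells, and two keys share fewer than $\nu$.

The code of $a$ is $\phi(a)=\kappa(a)\otimes\beta(a)$, which places $\beta(a)$ in each cell of $a$. A *bucket* is a block of coordinates organized into $q^2$ cells.

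Choose $H':[m']\to[v]$ uniformly at random. Column $e$ of $C'$ is $\phi(e)$ placed in bucket $H'(e)$. Suppose that bucket holds at most $L$ active outputs. Summing the entries in the cells of $e$ and dividing by $q\nu$ then gives $f_e(y)$ with error at most $L\nu/q\le1/3$.

**Lemma 3.2.** *Suppose a bucket holds $\sum_{a\in Y}\kappa(a)\otimes(n_a\beta(a),\pi_a)$, where $|Y|\le L$, the $n_a$ are positive integers of size $\tilde O(1)$, and the $\pi_a$ are payload vectors. A constant-depth ReLU network with $\tilde O(1)$ neurons and integer preactivations of size $\tilde O(1)$ marks one cell for each $a\in Y$, and no other cells. The cell marked for $a$ holds exactly $(n_a\beta(a),\pi_a)$.*

*Proof.* For integers $\xi$ and $r$, the indicator of $\xi\ge r$ is $\mathrm{ReLU}(\xi-r+1)-\mathrm{ReLU}(\xi-r)$. This supplies thresholds, AND, OR and NOT.

Threshold the first $2\nu$ entries of every cell at 1. A cell contains exactly one key if and only if exactly $\nu$ of the resulting bits are on. Call such a cell pure. Every key of $Y$ has a pure cell, since the other keys cover fewer than $L\nu<q$ of its cells. Mark a pure cell if no earlier cell has the same thresholded vector. ∎

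We will use the following load bound. If at most $B$ keys are hashed independently into $B$ buckets, then a given bucket receives more than $L$ of them with probability at most $1/(L+1)!\le\delta/(3M^2)$.

### 3.2 A warm-up: a dictionary fitted to the instance

We prove part (a). Put $w=t$ and choose $H'':[m']\to[w]$ at random. The *channel* of output $e$ is $(H'(e),H''(e))$. Each of the $vw$ channels is a bucket.

Let $n_e=\sum_{i\in e}y_i$, and add $\kappa(e)\otimes(n_e\beta(e),n_e\phi(e))$ to the channel of $e$. The resulting vector is linear in $y$, and we take it to be $Cy$.

At most $vw$ outputs have $n_e>0$. By the load bound, with probability at least $1-\delta$ every channel holds at most $L$ of them and every output bucket holds at most $L$ active outputs.

Apply Lemma 3.2 to each channel. At the cell marked for $e$, threshold the payload at $k$ to obtain $f_e(y)\phi(e)$. Let unmarked cells emit zero. Summing over the channels with the same first coordinate gives $C'F(y)$, whose entries are at most $L$. This uses $\tilde O(vt)$ neurons. ∎

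### 3.3 High level outline of the main algorithm

A dictionary chosen in advance does not know which outputs an input touches, so this information must be stored in the weights. We group the inputs into *rows* of total influence at most $w=\max\{t,\lceil\sqrt{m'/v}\rceil\}$. There are $\tilde O(v+m'/w)$ rows, few enough for each to have its own neurons.

A row containing an active input signals every output touched by any member of the row. At most $vw$ outputs are signalled, so they fit into $vw$ channels. Each signal also reports how well the active keys in the row match the key that the output needs. This report is linear in the row's neurons, and it lets each channel reject false matches locally. Appendix B gives the details.

## 4 Lower Bounds

We state the results here and prove them in Appendix A. Fix $k$, $p$ and $\delta$. A network has *$j$-witness lists of length $N$* if each neuron can be assigned at most $N$ subsets of $[m]$ of size $j$, so that every $k$-set whose AND the network $\delta$-computes contains an assigned set.

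If any two outputs of an instance share fewer than $j$ inputs, such a network computes at most $nN$ of them. Thus $N$ limits the number of features per neuron.

**Theorem 4.1.** *Let $j\ge2$, $k\ge12j^2$, $\delta\le m^{-160k}$ and $\lambda=\max\{\alpha,1/p,k,m^{j/k},10^5\}$. Every $(\alpha,\delta)$-quantized network of depth $d$ has $j$-witness lists of length $\lambda^{32dj}$.*

**Theorem 4.2.** *For all $d,c\ge1$ and $0<\epsilon<1$ there are $\gamma>0$ and $K$ with the following property. Let $m\ge K$, $j\ge1$, $k\ge Kj^2$, $\delta\le m^{-Kk}$ and $\max\{\alpha,1/p,k\}\le m^\gamma$. Restrict all weights, biases and readout coefficients to absolute value at most $m^{cj}$. Then every $(\alpha,\delta)$-smooth network of depth $d$ has $j$-witness lists of length $m^{\epsilon j}$.*

Both proofs have two steps. First, at a typical input, each neuron responds strongly to only a few small sets of input changes. These sets make up its list.

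Second, take an output $e$ that contains no listed set, and vary only the inputs in $e$. Every readout is then, exactly or approximately, a polynomial of degree $O(j)$ in those inputs. Approximating their AND requires degree $\Omega(\sqrt k)$.

Random instances have small overlaps and are sparse, which gives the following corollaries.

**Corollary 4.3.** *There is an absolute constant $K$ such that, for $m'\ge K$ and $(\log m')^K\le v\le m'$, some $v$-sparse instance with $m'$ outputs and fan-in $O(\log^2m')$ has the following property. Let $p=v/(2m)$ and $\delta=2^{-K\log^2m'}$. Every $(\alpha,\delta)$-quantized network of depth $d$ that $\delta$-computes all the outputs has*
$$n\ \ge\ m'^{\,1-Kd\log(\alpha\log m')/\log v}.$$

**Corollary 4.4.** *For all $d,c\ge1$ and $0<\epsilon<1$ there are $\gamma>0$ and $K$ such that, for $m'\ge K$ and $(\log m')^K\le v\le m'$, some $v$-sparse instance with $m'$ outputs and fan-in $k\le K(\log m'/\log v)^2$ has the following property. Let $p=v/(2m)$ and $\delta=v^{-Kk}$. Suppose a network of depth $d$ $\delta$-computes all the outputs. If it is $(v^\gamma,\delta)$-quantized, or is $(v^\gamma,\delta)$-smooth with weights, biases and readout coefficients bounded by $m'^{\,c}$, then $n\ge m'^{\,1-\epsilon}$.*

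In both corollaries a random input has more than $v$ ones with probability at most $\exp(-v/6)$, which is far below $\delta$. So nothing is demanded of the network on inputs that are not sparse.

**Tightness.** The instances have influence at most $km'/v+3\log v$. Given $\log^2v\le t\le v^{O(1)}$, apply Corollary 4.3 with $m'=\lfloor vt/\log^2v\rfloor$. Its proof then gives $k=O(\log v)$, so the influence is at most $t$ for large $v$. At constant depth and polylogarithmic range we obtain $n\ge vt/\mathrm{polylog}(v)$. Theorem 3.1(a) achieves $vt\cdot\mathrm{polylog}(v)$ in the same model and with the same failure probability.

## 5 Limitations

The lower bounds need preactivations smaller than a power of the sparsity, a very small failure probability, and low depth. They do not cover arbitrary real-weight ReLU networks. Such networks include threshold circuits, for which lower bounds at arbitrary constant depth face well-known barriers [20].

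The required fan-in is large, so we obtain no new lower bound for 2-AND. The constants are also too large for numerical conclusions about present models. Finally, our lower bounds address the term $vt$. We do not show that the additional term $\sqrt{m'v}$ for dictionaries chosen in advance is optimal.

# Appendix

## A Full Proofs of Lower Bounds

We use three published facts.

- **(F1) Markov's polynomial inequality.** On an interval of length $x$, a polynomial $\Phi$ of degree at most $N$ satisfies $\max|\Phi'|\le(2N^2/x)\max|\Phi|$.
- **(F2) Hypercontractivity** [17, Theorem 10.21]. Let $P$ have degree at most $s$ in independent bits, each of which takes each value with probability at least $\pi$. Then $\mathbb EP^4\le(9/\pi)^s(\mathbb EP^2)^2$.
- **(F3) Approximate degree** [16]. A polynomial within $5/12$ of the AND of $k$ literals at every Boolean point has degree at least $\sqrt{k/12}$.

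For the constant in (F3), symmetrize and apply the following inequality used in [16]. If a univariate polynomial's values on $\{0,\dots,k\}$ lie in an interval of length $B$, and its derivative has absolute value at least $c$ somewhere in $[0,k]$, then its degree is at least $\sqrt{ck/(c+B)}$. Here $c=1/6$ and $B=11/6$.

In both theorems we may assume $n\le m^j$, since otherwise each $j$-set can be assigned to its own neuron.

### A.1 Local derivatives and trails

Let $y\oplus B$ denote $y$ with the bits in $B$ flipped. Distances are Hamming distances. For $X\subseteq[m]$, let $Q_y(X)=\{y\oplus B:B\subseteq X\}$. Define
$$D_Af(y)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(y\oplus B),\qquad G_i^Xf(y)=\sum_{A\subseteq X,\ |A|=i}(D_Af(y))^2 .$$
For disjoint $A$ and $B$, Möbius inversion gives
$$D_Af(y\oplus B)=\sum_{B'\subseteq B}D_{A\cup B'}f(y).\tag{1}$$
In particular, the numbers $D_Af(y)$ are the coefficients of $f$ as a multilinear polynomial in the indicators of the flipped bits. Also, $G_i^Xf(y)$ is at most $(4m)^i$ times the maximum of $f^2$ within distance $i$ of $y$.

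Let $T_\rho^Xf(y)$ be the expected value of $f$ when each coordinate of $y$ in $X$ is, independently with probability $\rho$, resampled from $\mu_p$. We omit the superscript when $X=[m]$.

**Lemma A.1.** *Suppose $1/p\le m$.*

*(a) If a set of inputs has measure at most $\eta$, then the inputs within distance $r$ of it have measure at most $m^{3r}\eta$.*

*(b) If $\psi\ge0$, then $\mathbb E\sup_{0\le\rho\le1}T_\rho^X\psi\le(m+1)\,\mathbb E\psi$.*

*Proof.* (a) There are at most $(m+1)^r$ sets $B$ of size at most $r$. Flipping one changes probabilities by a factor of at most $p^{-r}$.

(b) Each $T^X_\rho$ is a mixture of the at most $m+1$ operators that resample a uniformly random subset of $X$ of a given size. Bound the supremum by the sum of these operators. Each preserves expectation. ∎

The next lemma bounds the total response of a bounded polynomial, independently of the number of inputs.

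**Lemma A.2.** *Let $P$ have degree at most $\Delta$ on $Q_y(X)$, where $\Delta\ge1$. Suppose that $T_\rho^X(P^2)(y)\le V$ for all $\rho\in[1/(32\Delta^2),1/2]$. Then $G_i^XP(y)\le2V(64\Delta^2/p)^i$ for every $i$.*

*Proof.* Let $\Pi(x)=\sum_{A\subseteq X}D_AP(y)\prod_{a\in A}x_a$. Resampling flips coordinate $a$ with probability $\rho p_a$, where $p_a\in\{p,1-p\}$. For $\rho\le1/2$, the indicator of this flip has variance at least $\rho p/2$. Expand $\Pi$ about the mean vector $\rho\mathbf p=(\rho p_a)_a$. The centered monomials are orthogonal, so
$$\Phi(\rho):=\sum_{|A|=i}\big(\partial_A\Pi(\rho\mathbf p)\big)^2\ \le\ \Big(\frac2{\rho p}\Big)^i\,T_\rho^X(P^2)(y).$$
The function $\Phi$ is a polynomial of degree at most $2\Delta$, and $\Phi(0)=G_i^XP(y)$.

Let $\Phi^*$ be its maximum on $[0,1/2]$. By (F1), $|\Phi'|\le16\Delta^2\Phi^*$ there. Every point of $[0,1/2]$ is within $1/(32\Delta^2)$ of the interval in the hypothesis. Hence $\Phi^*\le V(64\Delta^2/p)^i+\Phi^*/2$. ∎

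Fix a function $z$, a base point $y$, and $S\ge1$. An *$S$-trail* is a sequence $(A_1,B_1),\dots,(A_r,B_r)$, with the $A_a$ nonempty and disjoint and $B_a\subseteq A_a$, such that
$$\big|D_{A_a}z\big(y\oplus(B_1\cup\dots\cup B_{a-1})\big)\big|\ \ge\ S^{-|A_a|}\qquad(1\le a\le r).$$
Its *support* is $\bigcup_aA_a$, and its *size* is the size of its support. It is *inside* $X$ if its support is contained in $X$. Every prefix of a trail is a trail.

**Lemma A.3.** *(a) Suppose $G_a^Xz(y')\le\Lambda^a$ for $1\le a\le i$ and all $y'\in Q_y(X)$ within distance $i$ of $y$. Then there are at most $(4S^2\Lambda)^i$ $S$-trails of size $i$ inside $X$.*

*(b) Suppose no $S$-trail inside $X$ has size $r$ or more. Then there is a decision tree on $Q_y(X)$ of depth less than $r$ with the following property. If a leaf has queried the set $J$ and found the bits $B\subseteq J$ flipped, then $|D_Az(y\oplus B)|<S^{-|A|}$ for every nonempty $A\subseteq X\setminus J$.*

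*Proof.* (a) There are at most $2^i$ sequences of step sizes. Given the earlier steps, a step of size $a$ has at most $(S^2\Lambda)^a$ choices for $A$, and $2^a$ choices for $B$.

(b) Whenever some set $A$ violates the conclusion at the current node, query its elements. The sets queried along a path, together with the answers, form a trail. So the depth is less than $r$. ∎

### A.2 Quantized networks: proof of Theorem 4.1

We may assume $\lambda^{8d}\le m$, since otherwise a single list can contain every $j$-set.

**Claim A.4.** *Suppose that every point within distance $2r$ of $y$ is regular. Suppose also that a preactivation $z$ has degree less than $r$ on $Q_y(X)$, and that no 1-trail of $z$ inside $X$ has size in $[r,2r]$. Then every function of $z$ has degree less than $r$ on $Q_y(X)$.*

*Proof.* By the degree bound, each step of a trail inside $X$ has size less than $r$. A trail of size at least $r$ would therefore have a prefix with size in $[r,2r]$. So Lemma A.3(b) applies.

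At a leaf, the derivatives of orders $1,\dots,r-1$ in the unqueried variables are integers of absolute value less than 1. Derivatives of higher order vanish by the degree bound. Thus $z$ is constant on each leaf, and so is every function of $z$. Each leaf indicator has degree less than $r$. ∎

**Lemma A.5.** *For all $y$ outside a set of measure $4m^{-10j}$, every preactivation satisfies $G_iz(y)\le\lambda^{15di}$ for $1\le i\le2j$.*

*Proof.* Put $s=13k$, so that $\lambda^s\ge m^{13j}$. Draw $y\sim\mu_p$. Independently draw $[m]=X_0\supseteq X_1\supseteq\dots\supseteq X_d$, keeping each element with probability $\lambda^{-8}$ at each step.

Let $\psi$ indicate the inputs that are not regular. Let $E_\ell$ be the event that $\sup_\rho T_\rho^{X_\ell}\psi\le\lambda^{-5s}$ at every point within distance $2s$ of $y$. Taking $\rho=0$ shows that on $E_\ell$ all these points are regular. By Lemma A.1, the probability that one of $E_0,\dots,E_{d-1}$ fails is at most
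$$d\,m^{6s}(m+1)\lambda^{5s}\delta\ \le\ m^{11s+3}\delta\ \le\ m^{-12j}.$$

Say that *stage $\ell$ succeeds* if all neuron outputs in layers up to $\ell$ have degree less than $s$ on $Q_y(X_\ell)$. Stage 0 always succeeds. Condition on $y,X_0,\dots,X_{\ell-1}$, and suppose that stage $\ell-1$ succeeds and $E_{\ell-1}$ holds. Write $X=X_{\ell-1}$. A preactivation $z$ in layer $\ell$ then has degree less than $s$ on $Q_y(X)$.

Take $y'\in Q_y(X)$ within distance $2s$ of $y$, and resample its coordinates in $X$ at a rate $\rho\in[1/(32s^2),1/2]$. Each of these bits takes each value with probability at least $p/(32s^2)\ge9\lambda^{-4}$. For this distribution, (F2) and the Cauchy–Schwarz inequality give
$$\mathbb Ez^2\ \le\ \alpha^2+(\mathbb Ez^4)^{1/2}(\mathbb E\psi)^{1/2}\ \le\ \alpha^2+\lambda^{-s/2}\,\mathbb Ez^2 .$$
So $\mathbb Ez^2\le2\alpha^2$, and Lemma A.2 yields
$$G_i^{X_{\ell-1}}z(y')\ \le\ 4\alpha^2(64s^2/p)^i\ \le\ \lambda^{6i}\qquad(i\ge1).\tag{2}$$

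By Lemma A.3(a), the probability that some 1-trail of $z$ with size in $[s,2s]$ lies inside $X_\ell$ is at most $\sum_{i\ge s}(4\lambda^6\lambda^{-8})^i\le\lambda^{-s}$. If this happens for no neuron of layer $\ell$, then stage $\ell$ succeeds by Claim A.4.

Let $\mathcal G$ be the event that (2) holds at $y'=y$ for every neuron of every layer. We have shown that $\mathcal G$ fails with probability at most $m^{-12j}+n\lambda^{-s}\le2m^{-12j}$. So outside a set of $y$ of measure $4m^{-10j}$, its conditional failure probability is at most $m^{-2j}/2$.

For such a $y$ and any $A$ of size $i\le2j$,
$$\Pr[A\subseteq X_{\ell-1}\text{ and }\mathcal G\mid y]\ \ge\ \lambda^{-8di}-m^{-2j}/2\ \ge\ \lambda^{-8di}/2 .$$
Multiply by $(D_Az(y))^2$ and sum over $A$. The left side becomes at most $\lambda^{6i}$, by (2). Hence $G_iz(y)\le2\lambda^{(8d+6)i}\le\lambda^{15di}$. ∎

We now choose the lists. Fix a readout for each of the at most $m^k$ ANDs that the network $\delta$-computes. By Lemma A.1(a), there is a base point $y$ such that:

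- Lemma A.5 holds at every point within distance $2j$ of $y$;
- every point within distance $k$ of $y$ is regular, and all the fixed readouts are correct there.

Indeed, the excluded measure is at most $4m^{-4j}+m^{3k}(1+m^k)\delta<1$.

For each neuron, and each of its 1-trails with size in $[j,2j]$, list one $j$-subset of the support. By Lemma A.3(a), each list has length at most $(8\lambda^{15d})^{2j}\le\lambda^{32dj}$.

Suppose the AND of $e$ is computed and $e$ contains no listed set. Apply Claim A.4 layer by layer, with $r=j$ and $X=e$. Every neuron output has degree less than $j$ on $Q_y(e)$, and so does the readout for $e$. Since $k\ge12j^2$, this contradicts (F3). ∎

### A.3 Smooth networks: proof of Theorem 4.2

Small derivatives no longer vanish, and large weights can amplify them. We therefore track how quickly derivatives decay with their order.

Put $c'=c+3$, $\theta=\epsilon/(15c')$, $b_0=0$ and $b_\ell=2b_{\ell-1}+26$. Let
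$$\gamma=\theta^d/(b_d+1),\qquad \lambda=m^\gamma .$$
Thus $\alpha$, $1/p$ and $k$ are at most $\lambda$. We take $K$, and hence $m$ and $\lambda$, sufficiently large in terms of $d,c,\epsilon$.

Outside $[-\alpha,\alpha]$, replace each $\sigma_u$ by its value at the nearest endpoint. This changes nothing on regular inputs. Now $|h_u|\le\alpha$ and $|z_u|\le m^{cj}(1+m+n\alpha)\le m^{c'j}$ on all inputs.

The following chain rule is an instance of the classical formula for a function of a triangular matrix [12]. We write $\sigma[\xi_0,\dots,\xi_r]$ for a divided difference, with repeated nodes allowed.

**Lemma A.6.** *Let $h=\sigma(z)$ be a neuron, let $|I|=i\ge1$, and suppose that every point of $Q_y(I)$ is regular. Then*
$$D_Ih(y)=\sum_{(A_1,\dots,A_r)}\sigma[z(y_0),\dots,z(y_r)]\prod_{a=1}^rD_{A_a}z(y_{a-1}).$$
*The sum is over ordered partitions of $I$ into nonempty sets, and here $y_a=y\oplus(A_1\cup\dots\cup A_a)$. There are at most $i^i$ terms, and each divided difference has absolute value at most $(\alpha^2i)^i$.*

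*Proof.* On $Q_y(I)$, let $\chi_J$ indicate that all bits of $J$ are flipped. By (1),
$$z\chi_J=\sum_{A\subseteq I\setminus J}D_Az(y\oplus J)\,\chi_{J\cup A}.$$
Apply this $N$ times, starting from $\chi_\emptyset$, and take the coefficient of $\chi_I$. The nonempty steps form an ordered partition. The empty steps contribute the complete homogeneous symmetric polynomial of degree $N-r$ in $z(y_0),\dots,z(y_r)$, which is the divided difference of $\xi^N$.

The identity therefore holds for polynomials $\sigma$. It holds in general by Hermite interpolation at the finitely many values of $z$. Finally, a divided difference of order $r$ is at most $\max|\sigma^{(r)}|/r!\le\alpha^{r+1}r!\le(\alpha^2i)^i$ in absolute value. ∎

Suppose every point within distance $i$ of $y$ is regular and satisfies $G_az\le\Lambda^a$ for $1\le a\le i$. Square the chain rule, apply Cauchy–Schwarz, and sum over $I$. For each of the at most $2^i$ sequences of part sizes, sum over $A_r$ first, then over $A_{r-1}$, and so on. This gives
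$$G_ih(y)\ \le\ (\alpha^2i)^{2i}\,i^i\,(2\Lambda)^i=(2\alpha^4i^3\Lambda)^i.\tag{3}$$

**Lemma A.7.** *Fix $0\le\ell\le d$ and an integer $a\ge1$. If $K$ is large enough in terms of $a,d,c,\epsilon$, then the following holds with probability at least $1-m^{-ak}$. The input $y$ is regular, and every preactivation in layers up to $\ell$ satisfies $G_iz(y)\le\lambda^{b_\ell i}$ for $1\le i\le ak$.*

*Proof.* We use induction on $\ell$, for all $a$ at once. The case $\ell=0$ asks only for regularity. For the inductive step, put $b=b_{\ell-1}$ and $s=a_1k$, where $a_1>a$ is a large integer constant.

Apply the inductive hypothesis with $5a_1$ in place of $a$, and then Lemma A.1(a). Outside a set of measure $m^{-2s}$, inequality (3) applies to every neuron $h$ in an earlier layer, with $i=s$ and $\Lambda=\lambda^b$. Therefore
$$\mathbb E\,G_sh\ \le\ (2a_1^3\lambda^{b+7})^s+m^{-2s}(4m)^s\alpha^2\ \le\ \lambda^{(b+8)s}.$$

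Let $z$ be a preactivation in layer $\ell$. Its bias and its direct dependence on the input contribute nothing to derivatives of order $s\ge2$. By the triangle inequality,
$$\mathbb E\,G_sz\le m^{2c'j}\lambda^{(b+8)s}.$$

Expand $z$ in the orthonormal Fourier basis of $\mu_p$. Then
$$\mathbb E(D_Az)^2=(p(1-p))^{-|A|}\sum_{U\supseteq A}\hat z(U)^2,\qquad\text{so}\qquad \mathbb E\,G_sz\ge\sum_U\binom{|U|}s\hat z(U)^2 .$$
Let $P$ be the part of $z$ of degree at most $\Delta=\lambda^{b+11}$. For $|U|>\Delta$ we have $\binom{|U|}s\ge(\Delta/s)^s\ge\lambda^{(b+9)s}$. Hence
$$\eta:=\mathbb E(z-P)^2\ \le\ m^{2c'j}\lambda^{-s}\ \le\ m^{(2c'-\gamma a_1)k}.$$

Let $\psi=2z^2\mathbf 1[|z|>\alpha]+2(z-P)^2$. Then $P^2\le2\alpha^2+\psi$ and $\mathbb E\psi\le2m^{2c'j}\delta+2\eta$. Consider the two conditions

- $\sup_\rho T_\rho\psi(y)\le1$;
- $(z-P)^2\le(4m)^{-ak}$ at every point within distance $ak$ of $y$.

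By Lemma A.1, both hold except with probability
$$(m+1)(2m^{2c'j}\delta+2\eta)+m^{3ak}(4m)^{ak}\eta.\tag{4}$$
The first condition lets us apply Lemma A.2 to $P$ with $V=3\alpha^2$. The second gives $G_i(z-P)(y)\le1$ for $i\le ak$. Together they give
$$G_iz(y)\ \le\ 12\alpha^2(64\Delta^2/p)^i+2\ \le\ \lambda^{(2b+26)i}.$$

Choose $a_1$, and then $K$, so large that $m^j$ times (4), plus $m^{-5s}$, is at most $m^{-ak}$. A union bound over the neurons completes the induction. ∎

**Choosing the lists.** Fix a readout for each computed AND. Apply Lemma A.7 with $\ell=d$ and $a=4$. Since $m^{3k}(m^{-4k}+m^k\delta)<1$, there is a base point $y$ such that, at every point within distance $k$, the conclusion of that lemma holds and all the fixed readouts are correct. Set
$$R_\ell=m^{\theta^\ell},\qquad S_\ell=\lambda^6R_\ell,\qquad L_\ell=3c'j/\theta^{\ell-1}.$$
For $1\le\ell\le d$, our choices ensure that
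$$8\lambda^{b_d}\le R_\ell,\qquad S_\ell\le R_\ell^2\le R_{\ell-1}^{1/2},\qquad L_\ell\le k .$$

For a neuron in layer $\ell$, list one $j$-subset of the support of each $S_\ell$-trail with size in $[j,L_\ell]$. By Lemma A.3(a), the list has length at most
$$(8S_\ell^2\lambda^{b_d})^{L_\ell}\le R_\ell^{5L_\ell}=m^{\epsilon j}.$$

**An output without a witness.** Suppose the AND of $e$ is computed and $e$ contains no listed set. For functions on $Q_y(e)$ and $R\ge1$, define
$$\|f\|_R=\sum_{A\subseteq e}R^{|A|}\,|D_Af(y)|.$$
This norm is nondecreasing in $R$. It is submultiplicative, because $\chi_A\chi_{A'}=\chi_{A\cup A'}$.

**Claim A.8.** *Every neuron output $h$ in layer $\ell$ satisfies $\|h\|_{R_\ell}\le m^j$.*

*Proof.* Assume the claim for earlier layers. Write $h=\sigma(z)$ and $S=S_\ell$. Each input bit has norm at most $1+m$, so
$$\|z\|_{R_{\ell-1}}\ \le\ m^{cj}\big(1+m(1+m)+nm^j\big)\ \le\ m^{c'j}.\tag{5}$$
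By (1), $|D_Az(y\oplus B)|\le m^{c'j}R_{\ell-1}^{-|A|}$ for disjoint $A,B\subseteq e$. Since $S\le R_{\ell-1}^{1/2}$, every step of an $S$-trail inside $e$ has size at most $2c'j/\theta^{\ell-1}$.

A trail inside $e$ of size at least $j$ would thus have a prefix with size in $[j,L_\ell]$, and $e$ would contain a listed set. So Lemma A.3(b) gives a decision tree of depth less than $j$.

Fix a leaf, with queried set $J$, and let $y'$ be $y$ with the leaf's flips applied. Let $A,B\subseteq e\setminus J$ be disjoint, with $A$ nonempty. Identity (1) gives
$$|D_Az(y'\oplus B)|\le S^{-|A|}(1+1/S)^k\le2S^{-|A|}.$$
Lemma A.6 then gives $|D_Ih(y')|\le(2\lambda^4/S)^{|I|}$ for every nonempty $I\subseteq e\setminus J$. View the restriction of $h$ to the leaf as a function of the unqueried bits. Its $R_\ell$-norm is at most
$$\alpha+\sum_{i\ge1}k^i\Big(\frac{2\lambda^4R_\ell}{S}\Big)^i\ \le\ \alpha+\sum_{i\ge1}(2/\lambda)^i\ \le\ \alpha+1 .$$

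The indicators of the two answers to a query have norms $R_\ell$ and $1+R_\ell$. So the norms of all leaf indicators sum to at most $(1+2R_\ell)^{j-1}$. Write $h$ as the sum, over leaves, of the leaf indicator times the restriction. This gives
$$\|h\|_{R_\ell}\le(\alpha+1)(3R_\ell)^{j-1}\le m^j.\qquad∎$$

As in (5), the readout for $e$ has $R_d$-norm at most $m^{c'j}$. Delete its monomials of degree greater than $r=2c'j/\theta^d$. This changes its values by at most $m^{c'j}R_d^{-r}=m^{-c'j}\le1/12$.

What remains has degree at most $r$ and approximates the AND to within $5/12$. For $K>48(c'/\theta^d)^2$, this contradicts (F3). Theorem 4.2 follows. ∎

### A.4 The hard instances

**Lemma A.9.** *Let $16\le v\le m'$ and $k\ge3$. Put*
$$j=\lceil5\log m'/\log v\rceil,\qquad g=\max\{8,\lceil m'^{\,1/(k-2)}\rceil\},\qquad m=gv.$$
*If $k^4\le v$ and $g\le v$, then there is a $v$-sparse instance with $m$ inputs, $m'$ outputs and fan-in $k$ in which any two outputs share fewer than $j$ inputs. Its influence is at most $km'/v+3\log v$.*

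*Proof.* Choose the $m'$ sets independently and uniformly.

Two sets share at least $j$ elements with probability at most $(k^2/m)^j\le v^{-j/2}\le m'^{\,-5/2}$. So some pair does with probability at most $1/8$.

A fixed set of $v$ inputs contains a given output with probability at most $g^{-k}$. It contains at least $v$ outputs with probability at most $(m'g^{-k})^v\le g^{-2v}$. There are at most $(3g)^v$ such sets of inputs, so sparsity fails with probability at most $(3/8)^v$.

The influence of an input is binomial, with mean at most $km'/(8v)$. A binomial variable reaches $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. So the influence bound fails with probability at most $mv^{-3}\le1/v$.

The three probabilities sum to less than 1. ∎

For these instances $p=1/(2g)$, $j\ge5$ and $m\le v^2$. Also $m'\le v^j\le m'^{\,6}$, and hence $m^j\le m'^{\,12}$. No $j$-set lies in two outputs, so witness lists of length $N$ imply $n\ge m'/N$.

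*Proof of Corollary 4.3.* Take $k=12j^2+\lceil\log m'\rceil$. Then $g=8$, $m^{j/k}\le2^{12}$ and $k\log m=O(\log^2m')$. For large $K$, Lemma A.9 and Theorem 4.1 apply, with $\lambda\le(\alpha\log m')^3$. The lists have length at most
$$\lambda^{32dj}\le m'^{\,576\,d\log(\alpha\log m')/\log v}.\qquad∎$$

*Proof of Corollary 4.4.* Let $\gamma_0$ and $K_0$ be the constants of Theorem 4.2 for $d$, $c$ and $\epsilon/12$. Take
$$\gamma=\min\{\gamma_0,\epsilon/(192d)\},\qquad K_1=\lceil\max\{K_0,160,1/\gamma\}\rceil,\qquad k=K_1j^2 .$$
Then $m'^{\,1/(k-2)}\le v^{\gamma/2}$ and $m^{j/k}\le v^\gamma$. For large $K$ we also have $\max\{2g,k,10^5\}\le v^\gamma$ and $\delta\le m^{-K_1k}$. So Lemma A.9 applies, and the hypotheses of both theorems hold.

In the smooth case, $m'^{\,c}\le m^{cj}$, and the lists have length at most $m^{\epsilon j/12}\le m'^{\,\epsilon}$. In the quantized case, they have length at most $v^{32\gamma dj}\le m'^{\,\epsilon}$. ∎

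## B Further Details and Correctness of the Construction

We prove Theorem 3.1(b). Put $w=\max\{t,\lceil\sqrt{m'/v}\rceil\}\le M$. Choose independent random maps $H:[m]\to[v]$, $H':[m']\to[v]$ and $H'':[m']\to[w]$. Column $i$ of $C$ is $\phi(i)$ placed in bucket $H(i)$. The output dictionary and the channels are defined as in Section 3.

**Rows.** In each input bucket, start with the empty prefix of a key. Split a prefix into its two extensions whenever the inputs of that bucket extending it have total influence greater than $w$. The process stops by length $\nu$, since $t\le w$. The final prefixes are the bucket's rows, and each input belongs to exactly one row.

The total influence of all inputs is $km'$. So, over all buckets, at most $km'/w$ prefixes of any given length are split. There are therefore at most $v+\nu km'/w$ rows.

A row is *active* if it contains an active input. An output is a *candidate* if one of its inputs belongs to an active row. Every active output is a candidate, and there are at most $vw$ candidates.

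The set of candidates depends only on $y$ and $H$. By the load bound, with probability at least $1-\delta$:

- each input bucket holds at most $L$ active inputs;
- each channel holds at most $L$ candidates;
- each output bucket holds at most $L$ active outputs.

We assume these events from now on.

**Step 1: decode the inputs.** Apply Lemma 3.2 to each input bucket. Each active input is now identified in exactly one marked cell.

**Step 2: select rows.** For each row $r$ and each cell $\tau$ of its bucket, compute $x_{r,\tau}\in\{0,1\}^{2\nu}$. This vector is $\beta(i)$ if $\tau$ is marked for an input $i$ in row $r$, and is zero otherwise. Each coordinate is an AND of at most $\nu+2$ available bits. Let $o_{r,\tau}$ indicate that $x_{r,\tau}\ne0$. It is the sum of the two coordinates belonging to the first key bit.

**Step 3: fill the channels.** Let output $e$ have inputs $i_1,\dots,i_k$, lying in rows $r_1,\dots,r_k$. Define
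$$n_e=\sum_{a=1}^k\sum_\tau o_{r_a,\tau},\qquad \omega_e(a,\tau)=\langle\beta(i_a),x_{r_a,\tau}\rangle .$$
These quantities are linear in the neurons of Step 2, and they vanish unless $e$ is a candidate. For a candidate, $1\le n_e\le kq^2$. Input $i_a$ is active if and only if $\omega_e(a,\tau)=\nu$ for some $\tau$.

A single linear map adds
$$\kappa(e)\otimes\big(n_e\beta(e),\ n_e\phi(e),\ \omega_e\big)$$
to the channel of $e$, for all $e$ at once. The quantities $n_e$ and $\omega_e$ only define the entries of this map, and have no neurons of their own.

**Step 4: evaluate and encode.** Apply Lemma 3.2 to each channel. At the cell marked for $e$, compute
$$f_e(y)=\bigwedge_{a=1}^k\bigvee_\tau[\omega_e(a,\tau)\ge\nu].$$
Recover $\phi(e)$ by thresholding $n_e\phi(e)$ at 1, and emit $f_e(y)\phi(e)$. Unmarked cells emit zero. Summing over the channels with the same first coordinate gives $C'F(y)$.

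Each step has constant depth. Each bucket, row and channel uses $\tilde O(1)$ neurons, for a total of
$$\tilde O(v+m'/w+vw)=\tilde O(\sqrt{m'v}+vt).$$
The only sums with more than $\tilde O(1)$ terms are those that form the channels and the output buckets. Each receives nonzero contributions from at most $L$ outputs, and each contribution has size $\tilde O(1)$. So all preactivations are integers of size $\tilde O(1)$. ∎

## C Generalizing Between the Two Models

Let $\alpha\ge2$. Let $U=\sum_{r\ge1}U_r$, where the $U_r$ are independent and uniform on $[-1/(2\alpha r^2),1/(2\alpha r^2)]$. Then $|U|<1/\alpha$.

Let $\sigma$ be either ReLU or ReLU applied after rounding to the nearest integer, and put $\tilde\sigma(\xi)=\frac12\mathbb E\,\sigma(\xi+U)$. Averaging over $[-x,x]$ absorbs one derivative at the cost of a factor $1/x$. Hence $|\tilde\sigma^{(r)}|\le(2\alpha)^{r+1}(r!)^2$ on $[-2\alpha,2\alpha]$. Replacing each ReLU by $\tilde\sigma$ and doubling its outgoing weights has two consequences.

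**The constructions can be made smooth.** With rounding, $2\tilde\sigma$ agrees with ReLU on the integers. So the networks of Theorem 3.1 also belong to the smooth model, with range $\tilde O(1)$ and weights polynomial in $M$ and $\log(1/\delta)$.

**The smooth lower bound covers ReLU networks that tolerate rounding.** Consider a real-weight ReLU network. Suppose that on a set of inputs of measure at least $1-\delta$, it remains correct and keeps its preactivations in $[-\alpha,\alpha]$, whatever errors of size at most $1/\alpha$ are added before the ReLUs.

Take $\sigma=\mathrm{ReLU}$. By the intermediate value theorem, $2\tilde\sigma(\xi)=\mathrm{ReLU}(\xi+\xi')$ for some $|\xi'|\le1/\alpha$. The modified network thus performs one of the permitted perturbed computations. It is correct and $(2\alpha,\delta)$-smooth, so Theorem 4.2 and Corollary 4.4 apply to it under their stated bounds on depth, range and weights.
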